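# A cube-root threshold for planted dense subgraphs and submatrices in an arbitrary background

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a dense subgraph planted at a random location in a graph whose other edge probabilities are arbitrary and unknown. Edges are independent, with probabilities at most $p$ that are fixed in advance. Each of the $N$ nodes joins the planted set with probability $k/N$, and the probabilities inside this set are raised by $\lambda$. Put
$$\lambda_*=\max\Big\{\frac{\sqrt{pN}}{k},\ p\Big(\frac{N}{k^2}\Big)^{1/3}\Big\}.$$
For $p\ge N^{-1/2}$, $k\le N^{1-\varepsilon}$ and $\lambda\ge N^{\varepsilon}\lambda_*$, we give an algorithm, based on a lifted nuclear norm relaxation, that runs in time $N^{O(1/\varepsilon)}$ and outputs a list containing the exact planted set with high probability. The same holds for square submatrices. The first term of $\lambda_*$ is the known condition for a constant background. The second is the price of an arbitrary one. If $\sqrt N\le k\le N^{1-\varepsilon}$ and $\lambda$ is below this term by a factor $N^{\varepsilon}$, we construct backgrounds in which no polynomial of degree $N^{\varepsilon/2}$ detects the planted set.

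## 1 Introduction

The *densest $k$-subgraph problem* asks for the $k$ nodes of a graph that span the most edges. It is NP-hard, but convex relaxations solve it on random inputs with a planted solution [1–5]. Suppose that edges appear with probability $q$ inside a planted set of size $k$ and with probability $p$ elsewhere. Bombina and Ames [1] showed that a nuclear norm relaxation recovers this set once $q-p$ exceeds $\sqrt{pN}/k$ by logarithmic factors, for $pN\ge1$. They proved the same for submatrices. For $k\ge\sqrt N$ this condition is believed to be essentially optimal among efficient algorithms, and Schramm and Wein [6] proved that low-degree polynomials fail below it.

These results assume that the graph is featureless away from the planted set. The collaboration and e-mail networks on which [1] tests its method are not: they have uneven degrees and many other communities. A theme of [1] is that the size of a recoverable subgraph is governed by the noise that hides it. We ask what this relationship becomes when the noise has arbitrary structure.

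We replace the constant $p$ by any unknown matrix of probabilities bounded by $p$, and raise these probabilities by $\lambda$ on a random set. The background may contain many subgraphs like the planted one, so the goal is a polynomially long list that contains the planted set. For $p\ge N^{-1/2}$ and $k\le N^{1-\varepsilon}$ we achieve this whenever $\lambda\ge N^\varepsilon\lambda_*$. For $k\ge\sqrt N$ we show that the second term of $\lambda_*$ is a barrier for low-degree polynomials. In this range, structure in the noise costs nothing in the exponent when $p\le(N/k^2)^{1/3}$, and by the low-degree criterion it costs a power of $N$ when $p$ is polynomially larger.

Earlier work relaxes the constant background in other ways. Olanubi, Agar and Ames [7] treat backgrounds made of several planted blocks, as well as structured adversarial noise. Bogerd et al. [8] study the statistical limits of detection in inhomogeneous graphs. The semirandom model of Feige and Kilian [9, 10] has an adaptive adversary, but the edges leaving the planted clique start from a constant probability. Closest to our setting, Agrimonti, Bressan and d'Orsi [11] study Feige's model of a clique placed at random in an arbitrary graph. Under a degree condition they find a clique of linear size when one of linear size is planted. Our planting is additive, so our model does not contain theirs. It allows a polynomially small planted set and a gap $\lambda$ polynomially smaller than the variation in the background.

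The exponent $1/3$ has a simple source. The background has at most $d=(pN/\lambda k)^2$ singular values as large as the planted one. The planted direction stands out among these only through its skewness, which is of order $\sqrt{N/k}$. If the other directions are Gaussian, this skewness is efficiently visible when $d^{3/2}\ll N^2/k$, as in the planted vector problem and non-Gaussian component analysis [12–14]. Our main task is to reach the same bound when the other directions are arbitrary and are observed through Bernoulli noise.

Several ingredients are borrowed.

- The three conditionally independent views of a row come from Anandkumar et al. [15].
- Contracting two third-order tensors is a standard device in tensor decomposition [14].
- Rounding by a Gaussian objective follows Ma, Shi and Steurer [16].
- The final cleaning step uses a packing program from robust statistics [17].
- The lower bound uses the Hermite calculation of Mao and Wein [12]. Planted vectors were used as hard adversarial perturbations for sparse PCA by d'Orsi et al. [18].

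We state the results for graphs in Section 2 and for matrices in Section 3. Section 4 proves the recovery guarantee and Section 5 proves the lower bound.

## 2 Recovery of a Planted Dense Subgraph in an Arbitrary Background

**Definition 2.1.** Let $P=(p_{ij})$ be a symmetric $N\times N$ matrix, the *background*, with $0\le p_{ij}\le p\le1$ and $p_{ij}+\lambda\le1$. Form $K\subseteq[N]$ by including each node independently with probability $\rho=k/N$. Add each edge $ij$ independently, with probability $p_{ij}+\lambda$ if $i,j\in K$ and $p_{ij}$ otherwise. We call this the *planted dense subgraph model with background $P$*.

When $P$ is constant, this is the model of [1] with $q=p+\lambda$, except that $|K|$ is binomial. Algorithms are given $k,p,\lambda$, but not $P$. An event holds *with high probability* (w.h.p.) if its probability tends to one, uniformly over $P$.

**Theorem 2.1.** *Fix $\varepsilon\in(0,1/2)$. Suppose that $p\ge N^{-1/2}$, $k\le N^{1-\varepsilon}$ and*
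$$\lambda\ \ge\ N^{\varepsilon}\max\Big\{\frac{\sqrt{pN}}{k},\ p\Big(\frac{N}{k^2}\Big)^{1/3}\Big\}.\tag{1}$$
*There is a randomized algorithm, running in time $N^{O(1/\varepsilon)}$, that for every background outputs a list of sets containing $K$ w.h.p.*

A list is unavoidable, since the background may hold a second set planted in the same way. The next theorem concerns the second term of (1).

**Theorem 2.2.** *Fix $\varepsilon\in(0,1/2)$. Suppose that $1/N\le p\le1$, $\sqrt N\le k\le N^{1-\varepsilon}$ and $0<\lambda\le N^{-\varepsilon}p(N/k^2)^{1/3}$. There are two random backgrounds, with entries in $[0,p]$, that have the following properties. Let $\mathbb P$ be the law of the planted model on the first. Let $\mathbb Q$ be the law of a graph drawn from the second with nothing planted.*

*(a) Every polynomial $\varphi$ of degree at most $N^{\varepsilon/2}$ in the edge indicators satisfies*
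$$|\mathbb E_{\mathbb P}\varphi-\mathbb E_{\mathbb Q}\varphi|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}\varphi}.$$

*(b) If also $\lambda\ge N^{\varepsilon}\sqrt{pN}/k$, then any polynomial-time algorithm whose list contains $K$ w.h.p. yields a polynomial-time test between $\mathbb P$ and $\mathbb Q$ with vanishing error.*

Part (a) is the usual low-degree evidence of hardness [19]. It is not a lower bound against all efficient algorithms. Part (b) transfers this evidence to recovery in the region where a constant background is easy.

Two choices of $p$ illustrate these results. Both are taken from the simulations in [1].

First let $p=N^{-1/2}$. The first term of (1) dominates for every $k$. Hence, for $k\le N^{1-\varepsilon}$, the condition of [1] suffices for list recovery in every background, up to the factor $N^\varepsilon$.

Now let $p=1/4$. The condition $\lambda^2k^2\gg N$ for a constant background becomes $\lambda^3k^2\gg N$. At $k=N^{3/4}$, for example, the required gap rises from $N^{-1/4}$ to $N^{-1/6}$.

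## 3 The Planted Dense Submatrix Problem

**Definition 3.1.** Let $P$ be any $N\times N$ matrix with $0\le p_{ij}\le p\le1$ and $p_{ij}+\lambda\le1$. Form $U,V\subseteq[N]$ by including each index in each set independently with probability $\rho=k/N$. Let $A$ have independent Bernoulli entries, with mean $p_{ij}+\lambda$ on $U\times V$ and $p_{ij}$ elsewhere. We call this the *planted dense submatrix model with background $P$*.

**Theorem 3.1.** *Under the hypotheses of Theorem 2.1, there is a randomized algorithm, running in time $N^{O(1/\varepsilon)}$, that for every background outputs a list of pairs containing $(U,V)$ w.h.p.*

Theorem 2.1 follows. Take two disjoint sets of $\lfloor N/2\rfloor$ nodes. The block of the adjacency matrix between them satisfies the hypotheses of Theorem 3.1, with $\varepsilon/2$ and $\min\{1,2p\}$ in place of $\varepsilon$ and $p$. Output each union $U\cup V$, with and without the leftover node if there is one.

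## 4 Derivation of the Recovery Guarantees

This section proves Theorem 3.1. We first filter the columns to remove most of the Bernoulli noise. From the filtered rows we build a bilinear map that, at two unknown arguments, passes the planted directions and suppresses all others. A nuclear norm relaxation then lists the directions that can be passed in this way. Finally we correct the remaining errors. Eigendecompositions and semidefinite programs are described as exact, although inverse-polynomial accuracy suffices.

**Notation.** We write $a\lesssim b$ or $a=\tilde O(b)$ if $|a|\le b\log^CN$ for large $N$, where $C$ depends only on $\varepsilon$. For matrices, $\tilde O$ refers to the spectral norm $\|\cdot\|$. The all-ones vector is $\mathbf e$, and $\Pi$ is the projection onto $\mathbf e^\perp$. We put $D_z=\operatorname{Diag}(z)$ and $\operatorname{dil}(M)=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$. On any set of rows or columns, $\chi$ is the indicator of $U$ or $V$, and $\xi=\chi-\rho\mathbf e$.

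Keeping each nonzero entry of $A$ with probability $1/4$ divides $P$ and $\lambda$ by $4$. So we may assume $p,\lambda\le1/4$, with the hypotheses holding up to constants. Define
$$\kappa=\frac k4,\quad\sigma=\lambda\kappa,\quad\theta^2=\frac{p^2N}{\sigma^2}+\frac1\kappa,\quad\omega^2=\theta^2+\frac1\sigma,\quad\beta=1+\frac{\kappa^2\theta^2}{N}+\frac{\theta^2}{\lambda},$$
$$\tau=N^{-\varepsilon/8},\qquad\delta=\tau^4,\qquad\eta=\omega/\tau .$$
By hypothesis, $\rho$, $\alpha_1=pN/\sigma^2$ and $\alpha_2=p^3N/(\lambda^3\kappa^2)$ are $O(\delta^2)$. Also $1/\kappa\le1/\sigma\lesssim\delta^2$, and $1/\sigma\lesssim\theta$ because $p^2N$ is bounded below. With $\theta_0^2=p^2N/\sigma^2=p\alpha_1$ we have
$$\frac{\kappa\theta_0^2}{\sigma^2}=\frac{\kappa\alpha_1^2}{N},\qquad\frac{\theta_0^4}{\lambda}=\alpha_1\alpha_2,\qquad\frac{\kappa^2\theta_0^6}{N}=\alpha_2^2,\qquad\frac{p\theta_0^2}{\lambda}=\alpha_2 .$$
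Expanding the definitions now gives
$$\omega^2,\quad\frac{\kappa\theta^2}{\sigma^2},\quad\frac{\omega^2\theta^2}{\lambda},\quad\omega^4\beta,\quad\frac\beta\kappa,\quad\frac{p\omega^2}{\lambda}\ \lesssim\ \delta^2.\tag{2}$$

An event has *overwhelming probability* if it fails with probability smaller than every power of $1/N$. We use the following form of the matrix Bernstein inequality.

**Lemma 4.1.** *Let $X_i$ be independent random matrices whose number, dimensions and norms are at most $N^{O(1)}$. Suppose that $\|X_i\|\le b$ with overwhelming probability, where $b\ge N^{-O(1)}$. Then, with overwhelming probability,*
$$\Big\|\sum(X_i-\mathbb EX_i)\Big\|\lesssim b+\Big\|\sum\mathbb EX_i^TX_i\Big\|^{1/2}+\Big\|\sum\mathbb EX_iX_i^T\Big\|^{1/2}.$$
*If the $X_i$ are positive semidefinite, then each of $\sum X_i$ and $\sum\mathbb EX_i$ is at most twice the other plus $\tilde O(b)I$.*

The first claim is [20, Theorem 6.1.1] after truncation. The second follows by applying the first to $G^{-1/2}X_iG^{-1/2}$, where $G=\sum\mathbb EX_i+b\log^C\!N\cdot I$ and $C$ is large.

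For $M$ and $q$ independent of $\chi$, Markov's inequality and Lemma 4.1 give, respectively,
$$\|M\xi\|,\ \|MD_\chi\|_F\lesssim\sqrt\rho\,\|M\|_F,\tag{3}$$
$$|\langle q,\xi\rangle|\lesssim\|q\|,\qquad\|MD_\chi\|\lesssim\sqrt\rho\,\|M\|+\max_j\|Me_j\|.\tag{4}$$
Markov's inequality is used only a bounded number of times. All union bounds over rows or columns involve events of overwhelming probability.

### 4.1 A spectral filter

Assign each row independently and uniformly to one of four blocks $B_0,B_1,B_2,B_3$. Fix three disjoint column blocks $C_1,C_2,C_3$ of size $\lfloor N/4\rfloor$. Each block contains $(1+\tilde O(\delta))\kappa$ planted indices.

Let $\ell\ge4/\varepsilon$ be a fixed even integer and let $f(t)=2t^\ell/(1+t^{2\ell})$. For a column block $C$, define
$$\hat A=\frac{\Pi A[B_0,C]\Pi}{\sigma},\qquad T=f\big((\hat A^T\hat A)^{1/2}\big),\qquad x=\frac{\Pi\chi}{\sqrt\kappa}\in\mathbb R^C.$$
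Then $0\preceq T\preceq I$, $T\mathbf e=0$ and $\|x\|=1+\tilde O(\delta)$. Let $P'=\Pi P[[N],C]/\sigma$. Its rows have norm $O(\theta)$.

**Lemma 4.2.** *The following hold w.h.p.*

1. $\|TD_\chi-xx^T\|\lesssim\delta$ *and* $\|Tx-x\|\lesssim\delta$.
2. $\operatorname{Tr}T\lesssim\theta^2N$ *and* $\operatorname{Tr}(TD_\chi)\lesssim\theta^2\kappa$.
3. $Tx=x+r_1+r_2$, *where* $\|r_1\|_\infty\lesssim\delta/\sqrt\kappa$ *and* $\|r_2\|\lesssim\omega$.
4. $\|P'T^{1/2}\|\lesssim1$ *and* $\|P'Tx\|\lesssim\omega$.
5. $|\langle q,Tx\rangle|\lesssim(\kappa^{-1/2}+\sigma^{-1})\|q\|$ *whenever $q$ is a row of $P'$ or a coordinate vector.*

The proof is in Appendix A. Until Section 4.5 we condition on the partition, on $V$, and on everything in the rows $B_0$. We assume that the lemma holds for all three column blocks.

### 4.2 Three views of a row

Fix $B\in\{B_1,B_2\}$ and a column block $C$. Let $A_i$ be row $i$ of $A$ restricted to $C$, and let $\bar A$ be the mean of these rows over $B_0$. For $i\in B$, the algorithm computes
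$$v_i=\frac{T^{1/2}(A_i-\bar A)}{\sigma},\qquad s_i=(v_i,\ N^{-1/2},\ \eta e_i)\in\mathbb R^C\oplus\mathbb R\oplus\mathbb R^B.$$
Let $S$ be the matrix with rows $s_i$, and put $w=T^{1/2}x$. Then
$$v_i=T^{1/2}P'_i+\bar b+\chi_i\,w/\sqrt\kappa+n_i.\tag{5}$$
Given $\chi_i$, the noise $n_i$ is centered and has covariance at most $T^{1/2}(pI+\lambda\chi_iD_\chi)T^{1/2}/\sigma^2$.

The fixed vector in (5) is $\bar b=T^{1/2}(\bar P-\bar A)/\sigma$, where $\bar P$ is the mean row of $P[[N],C]$. Lemma 4.1 gives
$$\|A-\mathbb E[A\mid U,V]\|\lesssim\sqrt{pN}+\sqrt{\sigma}\lesssim\delta\sigma.\tag{6}$$
The sampling of $B_0$, the planted block and the noise contribute $\tilde O(\theta/\sqrt N)$, $O(\rho/\sqrt\kappa)$ and $\tilde O(\delta/\sqrt N)$ to $\|\bar b\|$. So we may also assume $\|\bar b\|\lesssim\delta/\sqrt N$.

The extra coordinates of $s_i$ let us cancel the background exactly. Define, for the analysis only,
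$$\psi=\Big(w,\ -\sqrt N\big(\langle\bar b,w\rangle+\rho\|w\|^2/\sqrt\kappa\big),\ -(P'Tx)_B/\eta\Big).$$
Then
$$y_i:=\langle s_i,\psi\rangle=\|w\|^2\xi_i/\sqrt\kappa+\langle n_i,w\rangle.$$
For quantities attached to row $i$, write $\mathbb E_t$ for expectation given $\chi_i=t$, where $t\in\{0,1\}$. Let $\bar S$ be the matrix with rows $\bar s_i=\mathbb E_0s_i$.

**Lemma 4.3.** *We have $\|\psi-(x,0,0)\|\lesssim\tau$, $\|\bar S\|\lesssim1$, and*
$$\Pr(\chi_i=t)\,\mathbb E_ty_i^2\lesssim\frac1N,\qquad\mathbb E_t\|s_i\|^2\lesssim\eta^2,\qquad\mathbb E_ts_is_i^T\preceq2\bar s_i\bar s_i^T+O(1/\kappa)I.\tag{7}$$
*With overwhelming probability, for all $i\in B$,*
$$\|v_i\|\lesssim\theta,\qquad\sqrt\kappa\langle v_i,w\rangle=\chi_i+\tilde O(\delta),\qquad|y_i|\lesssim\kappa^{-1/2},\tag{8}$$
$$\|S\|\lesssim1,\qquad D_\chi S=\kappa^{-1/2}\chi\psi^T+\tilde O(\tau).\tag{9}$$

*Proof.* Since $0\preceq T\preceq I$, we have $\|w-x\|\le\|Tx-x\|\lesssim\delta$. Lemma 4.2(4) then gives the first two claims.

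The covariance of $n_i$ has norm at most $(p+\lambda\chi_i)/\sigma^2=O(1/N+\chi_i/\kappa)$. By Lemma 4.2(2), its trace is $\tilde O(\theta^2)$. Together with (5), this proves (7).

Apply Lemma 4.1 to the entries of row $i$. It gives $\|n_i\|\lesssim\theta+1/\sigma\lesssim\theta$. With Lemma 4.2(5) and (2), it also gives
$$\sqrt\kappa\,|\langle n_i,w\rangle|\lesssim\frac{\sqrt\kappa}{\sigma}\big(\sqrt{p+\lambda}+\|Tx\|_\infty\big)\lesssim\delta+\frac{\sqrt\kappa\,\theta}{\sigma}\lesssim\delta.$$
Lemma 4.2(5) further gives $\sqrt\kappa\|P'Tx\|_\infty\lesssim\theta+\sqrt\kappa\theta/\sigma\lesssim\delta$. This proves (8).

By (6), $S=\bar S+\kappa^{-1/2}\chi(w,0,0)^T+\tilde O(\delta)$. By (4), $\|D_\chi\bar S\|\lesssim\sqrt\rho+\eta\lesssim\tau$. This proves (9). ∎

A superscript $c\in\{1,2,3\}$ will indicate the column block. Different rows are independent, and *the three views of row $i$ are independent given $\chi_i$*.

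We use the third view to compare rows of $B_1$ with rows of $B_2$. Let $h(t)=\sqrt\kappa\sin(t/\sqrt\kappa)$, and define $B_2\times B_1$ matrices
$$W^\circ_{ij}=h\big(\kappa\langle v_i^3,v_j^3\rangle\big),\qquad W=\Pi W^\circ\Pi.$$
The function $h$ limits the influence of nearly identical background rows. The construction is symmetric in the two blocks, so we write $W_{ji}=W_{ij}$.

**Lemma 4.4.** *Let $\{B,B'\}=\{B_1,B_2\}$. Condition on the rows of $B'$, and assume that they satisfy (8). There are variables $W'_{ij}$, for $i\in B$ and $j\in B'$, that depend only on $v_i^3$ and satisfy $|W'_{ij}|\le4\sqrt\kappa$. With overwhelming probability, $W_{ij}=W'_{ij}+\tilde O(\delta)$. Moreover,*
$$\operatorname{avg}_i\mathbb E_1W'_{ij}=\chi_j+\tilde O(\delta),\qquad\operatorname{avg}_i\mathbb E_t(W'_{ij})^2\lesssim\beta,\qquad|\mathbb E_1W'_{ij}-\mathbb E_0W'_{ij}|\lesssim1.$$
*For each $i$, the laws of $(W'_{ij})_j$ given $\chi_i=0$ and given $\chi_i=1$ can be coupled so that each coordinate has mean squared difference $\tilde O(1+\theta^2/\lambda)$.*

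*Proof.* We drop the superscript $3$. Given $\chi_i=0$, row $i$ is a vector $H$ of Bernoulli$(p_{il})$ variables. Given $\chi_i=1$, it has the law of $H+J$, where $J_l$ is Bernoulli$(\lambda/(1-p_{il}))$ if $l\in V$ and $H_l=0$, and is zero otherwise.

In this coupling, the argument of $h$ changes from some value $t_0$ to $t_0+\zeta$, where $\zeta=\langle T^{1/2}v_j,J\rangle/\lambda$. We have
$$\operatorname{avg}_i\mathbb Et_0^2\lesssim\kappa^2\|v_j\|^2\big(\|\bar S\|^2/N+p/\sigma^2\big)\lesssim\kappa^2\theta^2/N.$$
The variable $\mathbb E[\zeta\mid H]=\sum_{l\in V}(T^{1/2}v_j)_l\frac{1-H_l}{1-p_{il}}$ has mean $\sqrt\kappa\langle v_j,w\rangle=\chi_j+\tilde O(\delta)$ and variance $\tilde O(\theta^2)$. Also $\operatorname{Var}(\zeta\mid H)\lesssim\theta^2/\lambda$. Thus $\mathbb E\zeta^2\lesssim1+\theta^2/\lambda$. Since $h(0)=0$ and $|h'|\le1$, the coupling bound and the second moment bound hold for $W^\circ$.

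Next, $|h''|\le\kappa^{-1/2}$, and $\kappa^{-1/2}\mathbb E\zeta^2\lesssim\delta$ by (2). Taylor's theorem gives
$$\Delta_{ij}:=\mathbb E_1W^\circ_{ij}-\mathbb E_0W^\circ_{ij}=\chi_j\,\mathbb Eh'(t_0)+\tilde O(\delta).$$
Because $0\le1-h'(t)\le t^2/\kappa$ and $\beta/\kappa\lesssim\delta^2$, we obtain $|\Delta_{ij}|\lesssim1$ and $\operatorname{avg}_i\Delta_{ij}=\chi_j+\tilde O(\delta)$.

Now put
$$W''_{ij}=W^\circ_{ij}-\operatorname{avg}_{j'}W^\circ_{ij'},\qquad W'_{ij}=W''_{ij}-\mathbb E\operatorname{avg}_{i'}W''_{i'j}.$$
Hoeffding's inequality gives $|W_{ij}-W'_{ij}|\lesssim\sqrt{\kappa/N}\lesssim\delta$. All the upper bounds pass from $W^\circ$ to $W'$ by Jensen's inequality. Since $\operatorname{avg}_i\mathbb EW'_{ij}=0$,
$$\operatorname{avg}_i\mathbb E_1W'_{ij}=(1-\rho)\operatorname{avg}_i\big(\Delta_{ij}-\operatorname{avg}_{j'}\Delta_{ij'}\big)=\chi_j+\tilde O(\delta).\qquad∎$$

### 4.3 A bilinear map that isolates the planted direction

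From now on, $\phi^1,\phi^2$ denote the vectors $\psi$ of views 1 and 2 for the block $B_1$, and $\psi^1,\psi^2$ denote those for $B_2$. Put $\Phi=\operatorname{dil}(\phi^1(\phi^2)^T)$. For $i\in B_2$, the algorithm forms
$$M_i=\operatorname{dil}\Big(\sum_{j\in B_1}W_{ij}\,s_j^1(s_j^2)^T\Big).$$
Let $Q$ be the spectral projection of $\operatorname{avg}_iM_i^2$ onto the eigenvalues at most $\tau^2/\eta^2$. Define a bilinear map with symmetric matrix values by
$$\mathcal W(z,z')=\sum_{i\in B_2}\langle s_i^1,z\rangle\langle s_i^2,z'\rangle\,QM_iQ.$$
Below, $\sum_le_l\otimes X_l$ is the matrix obtained by stacking the $X_l$ vertically.

**Lemma 4.5.** *W.h.p.,*
$$\sum_le_l\otimes\mathcal W(\psi^1,e_l)=\psi^2\otimes\Phi+\tilde O(\tau),\qquad\sum_le_l\otimes\mathcal W(e_l,\psi^2)=\psi^1\otimes\Phi+\tilde O(\tau).$$

*Proof.* The two statements are symmetric, so we prove the first.

*Step 1: a formula for means.* Let $B$ be either block, and let $m_i$ be a scalar or matrix function of $v_i^3$. Put $\tilde w=(w^2,0,0)$, where $w^2$ is the vector $w$ of view 2. Then $\mathbb E_1s_i^2=\bar s_i^2+\tilde w/\sqrt\kappa$. Conditional independence of the views gives
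$$\mathbb E\sum_{i\in B}y_i^1s_i^2\otimes m_i=\frac{\|w^1\|^2\rho(1-\rho)}{\sqrt\kappa}\sum_i\Big(\bar s_i^2\otimes(\mathbb E_1m_i-\mathbb E_0m_i)+\frac{\tilde w}{\sqrt\kappa}\otimes\mathbb E_1m_i\Big).$$
If $\|\mathbb E_1m_i-\mathbb E_0m_i\|\lesssim1$, the first terms in the sum have total norm $\tilde O(\|\bar S\|\sqrt N)$. In that case
$$\mathbb E\sum_{i\in B}y_i^1s_i^2\otimes m_i=(1+\tilde O(\delta))\,\tilde w\otimes\operatorname{avg}_i\mathbb E_1m_i+\tilde O(\delta).\tag{10}$$

*Step 2: $Q$ keeps the planted directions.* Condition on the rows of $B_2$, and apply Lemma 4.4 with $B=B_1$. Up to $\tilde O(\delta)$, the nonzero part of $M_i(\phi^1,0)$ is $\sum_{j\in B_1}y_j^1W'_{ji}s_j^2$. This is a sum of independent vectors. Its mean has norm $\tilde O(1)$ by (10), and its total variance is $\tilde O(\eta^2\beta)$ by (7).

Markov's inequality gives $\operatorname{avg}_i\|M_i(\phi^1,0)\|^2\lesssim1+\eta^2\beta$. Hence, by (2),
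$$\|(I-Q)(\phi^1,0)\|^2\lesssim\frac{\eta^2+\eta^4\beta}{\tau^2}\lesssim\frac{\delta^2}{\tau^6}=\tau^2.$$
The same holds for $(0,\phi^2)$. Therefore $Q\Phi Q=\Phi+\tilde O(\tau)$.

*Step 3: the mean of the stacked matrix.* Now condition on the rows of $B_1$ instead, and apply Lemma 4.4 with $B=B_2$. Define $M_i'$ like $M_i$, with $W'$ in place of $W$. By (9), $M_i=M_i'+\tilde O(\delta)$. Put
$$\mathcal V=\sum_{i\in B_2}y_i^1s_i^2\otimes M'_i .$$
Since $\|S^2\|\lesssim1$ and $\|y^1\|\lesssim1$, the matrix in the statement equals $(I\otimes Q)\mathcal VQ+\tilde O(\delta)$.

Lemma 4.4 and (9) give $\operatorname{avg}_i\mathbb E_1M'_i=\Phi+\tilde O(\tau)$ and $\|\mathbb E_1M_i'-\mathbb E_0M_i'\|\lesssim1$. So (10) gives $\mathbb E\mathcal V=\psi^2\otimes\Phi+\tilde O(\tau)$. It remains to prove that $\|(\mathcal V-\mathbb E\mathcal V)Q\|\lesssim\tau$.

*Step 4: concentration.* For matrices $S,S'$ and a vector $z$,
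$$(S^TD_zS')(S^TD_zS')^T\preceq\|S'\|^2S^TD_z^2S.$$
Combining this with Lemma 4.4 gives
$$\|M_i'\|\lesssim\sqrt\kappa,\qquad\|\operatorname{avg}_i\mathbb E_tM_i'^2\|\lesssim\beta,\qquad\mathbb E_1M_i'^2\preceq2\,\mathbb E_0M_i'^2+\tilde O(1+\theta^2/\lambda)I.\tag{11}$$
Let $\Gamma=I+(\eta^2/\tau^2)\operatorname{avg}_i\mathbb EM_i'^2$. By (2), $1+\theta^2/\lambda\lesssim\tau^2/\eta^2$. Hence $\operatorname{avg}_i\mathbb E_tM_i'^2\preceq\tilde O(\tau^2/\eta^2)\,\Gamma$ for both values of $t$.

Apply Lemma 4.1 to $X_i=y_i^1s_i^2\otimes M_i'\Gamma^{-1/2}$. By (7), (8) and (11),
$$\|X_i\|\lesssim\eta,\qquad\Big\|\sum\mathbb EX_i^TX_i\Big\|\lesssim\eta^2\cdot\frac{\tau^2}{\eta^2},\qquad\Big\|\sum\mathbb EX_iX_i^T\Big\|\lesssim\frac{\kappa\|\bar S\|^2}{N}+\frac\beta\kappa\lesssim\delta^2.$$
Thus $\|(\mathcal V-\mathbb E\mathcal V)\Gamma^{-1/2}\|\lesssim\tau$.

The second part of Lemma 4.1 gives
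$$\operatorname{avg}_i\mathbb EM_i'^2\preceq2\operatorname{avg}_iM_i'^2+\tilde O(\kappa/N)I\preceq4\operatorname{avg}_iM_i^2+\tilde O(\delta^2)I.$$
By the definition of $Q$, this implies $\|\Gamma^{1/2}Q\|\lesssim1$, which completes the proof. ∎

### 4.4 A lifted nuclear norm relaxation

The vectors $\psi^c$ and $\phi^c$ have norm $1+\tilde O(\tau)$, so we may normalize them without affecting Lemma 4.5. Then $\Phi^2=\phi^1(\phi^1)^T\oplus\phi^2(\phi^2)^T$ is a projection of rank two. The next lemma uses nothing else about the model.

**Lemma 4.6.** *Fix $\gamma>0$. Let $\mathcal W$ be a bilinear map into symmetric matrices, with all dimensions $O(N)$. Suppose that it satisfies the conclusion of Lemma 4.5 for some unit vectors $\psi^c,\phi^c$. In time $N^{O(1/\varepsilon)}$ one can compute from $\mathcal W$ a list that w.h.p. contains a unit vector within $\gamma$ of $\phi^1$.*

*Proof.* Let $r$ be the least even integer with $r\ge16/\varepsilon$, so that $\tau^r\le N^{-2}$. For each entry position $(a,b)$, define a matrix $G_{ab}$ whose rows and columns are indexed by $r$-tuples:
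$$(G_{ab})_{\mathbf l,\mathbf m}=\big[\mathcal W(e_{m_r},e_{l_r})\cdots\mathcal W(e_{m_1},e_{l_1})\big]_{ab}.$$
Put $\Psi_c=(\psi^c)^{\otimes r}$. Then $\Psi_2^TG_{ab}\Psi_1$ is the $(a,b)$ entry of $\Theta_*=\mathcal W(\psi^1,\psi^2)^r$.

By hypothesis $\mathcal W(\psi^1,\psi^2)=\Phi+\tilde O(\tau)$. So $\|\Theta_*-\Phi^2\|\lesssim\tau$, and all but two eigenvalues of $\Theta_*$ are $\tilde O(N^{-2})$. It follows that $\|\Theta_*-\Phi^2\|_F=o(1)$.

Let $\mathcal E(X)=\sum_l\mathcal W(\psi^1,e_l)X\mathcal W(\psi^1,e_l)$. The hypothesis gives $\mathcal E(I)\preceq\Phi^2+\tau'I$ for some $\tau'\lesssim\tau$. The map $\mathcal E$ preserves the semidefinite order, so $\mathcal E^j(I)\preceq(1+\tau')^jI$. Therefore
$$\operatorname{Tr}\mathcal E^{j+1}(I)=\operatorname{Tr}\big(\mathcal E(I)\,\mathcal E^j(I)\big)\le2(1+\tau')^j+\tau'\operatorname{Tr}\mathcal E^j(I).$$
Iterating from $\operatorname{Tr}I=O(N)$ gives
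$$\sum_{a,b}\|G_{ab}\Psi_1\|^2=\operatorname{Tr}\mathcal E^r(I)\le3.$$
In the same way, $\sum_{a,b}\|G_{ab}^T\Psi_2\|^2\le3$.

Define
$$\Sigma_1=I+\sum G_{ab}^TG_{ab},\qquad\Sigma_2=I+\sum G_{ab}G_{ab}^T,\qquad\tilde G_{ab}=\Sigma_2^{-1/2}G_{ab}\Sigma_1^{-1/2}.$$
For a standard Gaussian matrix $g$, solve the convex program
$$\max\ \langle g,\Theta\rangle\quad\text{s.t.}\quad\Theta_{ab}=\langle\tilde G_{ab},X\rangle\ \text{ for all }a,b,\qquad\|X\|_*\le4,\qquad\|\Theta\|_F\le1.\tag{12}$$
The matrix $X=\Sigma_2^{1/2}\Psi_2\Psi_1^T\Sigma_1^{1/2}$ has nuclear norm at most $4$ and is mapped to $\Theta_*$. Hence $\Theta_0=\Theta_*/\|\Theta_*\|_F$ is feasible.

Both $\sum\tilde G_{ab}^T\tilde G_{ab}$ and $\sum\tilde G_{ab}\tilde G_{ab}^T$ are at most $I$. For $d_1\times d_2$ matrices with this property, $\mathbb E\|\sum g_{ab}\tilde G_{ab}\|\le\sqrt{2\log(d_1+d_2)}$ [20, Theorem 4.1.1]. So the expected value of (12) is at most some $R=O(\sqrt{r\log N})$.

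Write $g=t\Theta_0+g'$ with $g'\perp\Theta_0$. By the inequalities of Jensen and Markov, with probability at least $1/2$ every feasible $\Theta$ satisfies $\langle g',\Theta\rangle\le2R$. Independently, for any fixed $\gamma'>0$, we have $t\ge2R/\gamma'$ with probability $N^{-O(r)}$.

When both events occur, the maximizer satisfies $t\langle\Theta_0,\Theta\rangle+2R\ge t$, and so $\|\Theta-\Theta_0\|_F^2\le2\gamma'$. For small $\gamma'$, a top singular vector of the first diagonal block of $\Theta$ is then within $\gamma$ of $\pm\phi^1$. Repeat $N^{O(r)}$ times and list both signs. ∎

### 4.5 Exact recovery

Take $\gamma=1/500$, and write $T,x,\chi$ for the quantities attached to $C_1$. Apply Lemma 4.6 with accuracy $\gamma/3$, restrict each listed vector to $C_1$, and normalize it. By Lemma 4.3, one of the resulting unit vectors $\hat x$ satisfies $\|\hat x-x\|\le\gamma$. We run the following procedure on every candidate and analyze it for this one.

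Start from $V'=\{j:\sqrt\kappa\,\hat x_j\ge1/2\}$. Its error $m=\|1_{V'}-\chi\|_1$ is at most $5\gamma^2\kappa$. Solve
$$\max\ \mathbf e^Tz\quad\text{s.t.}\quad0\le z\le1_{V'},\qquad TD_zT\preceq\hat x\hat x^T+3\gamma I,\tag{13}$$
and replace $V'$ by $\{j:(Tz)_j\ge1/2\}$.

By Lemma 4.2(1), $TD_\chi T\preceq\hat x\hat x^T+3\gamma I$. So $1_{V'\cap V}$ is feasible in (13). The optimal $z$ therefore satisfies $\|u\|_1\le2m$, where $u=z-\chi$. Since $|u|\le z+\chi$ entrywise, every unit vector $a\perp\hat x$ satisfies
$$\langle a,Tu\rangle^2\le\|u\|_1\;a^TT(D_z+D_\chi)Ta\le12\gamma m.$$
Also $\|T\hat x-x\|\le2\gamma$ and $\|x\|_\infty\le\kappa^{-1/2}$, so
$$\langle\hat x,Tu\rangle^2\le8m^2/\kappa+16\gamma^2m\le\gamma m.$$
Thus $\|Tu\|^2\le13\gamma m$.

By Lemma 4.2(3), $Tz=\chi+\sqrt\kappa\,r_2+Tu$, up to $o(1)$ in each entry. The new error is therefore at most
$$18\big(13\gamma m+\kappa\|r_2\|^2\big)\le m/2+\tilde O(\omega^2\kappa),$$
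which is again at most $5\gamma^2\kappa$. After $\lceil\log_2N\rceil$ rounds, $m\lesssim\omega^2\kappa$.

Bernstein's inequality shows that, for all rows $i$ and all columns $j$,
$$\sum_{l\in C_1}A_{il}\xi_l=\sigma\big(\chi_i+\tilde O(\delta)\big),\qquad\sum_{l\in B_3}A_{lj}\xi_l=\sigma\big(\chi_j+\tilde O(\delta)\big).\tag{14}$$
Indeed, the background contributes $\tilde O(p\sqrt\kappa)$ and the noise contributes $\tilde O(\sqrt{(p+\lambda)\kappa})$.

The rows of $B_3$ have not been used so far. For such a row, replacing $\xi$ by $1_{V'}-\rho\mathbf e$ changes the first sum by $\tilde O((p+\lambda)m+1)$, which is $o(\sigma)$ by (2). Thresholding at $\sigma/2$ therefore finds $U\cap B_3$ exactly. The second sum in (14) then finds $V$, and the first finds $U$. This proves Theorem 3.1. ∎

## 5 Derivation of the Lower Bound

This section proves Theorem 2.2. Put $d=\lceil N^{-\varepsilon}(p/\lambda\rho)^2\rceil$. Since $\lambda\le N^{-\varepsilon}p$, we have $d\ge N^\varepsilon$.

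Let $g$ be a standard Gaussian matrix with rows $g_0,\dots,g_N\in\mathbb R^d$, and let $a_i=\sqrt{1-\rho}\,g_i+\sqrt\rho\,g_0$. Define
$$\Omega^{(d')}_{ij}=\frac p2+\lambda\rho\Big(\sum_{l\le d'}a_{il}a_{jl}-\rho d\Big).$$
The background of $\mathbb P$ is $\Omega^{(d-1)}$ and that of $\mathbb Q$ is $\Omega^{(d)}$, each with entries clipped to $[p/4,3p/4]$. Clipping an off-diagonal entry requires a sum of $d'$ independent subexponential variables to deviate by order $N^{\varepsilon/2}\sqrt d$. So the probability that any such entry is clipped is at most $\exp(-cN^\varepsilon)$ for a constant $c>0$.

Let $z_0=1$ and $z_i=(\chi_i-\rho)/\sqrt{\rho(1-\rho)}$, where $\chi$ is the indicator of $K$. Replacing the last column of $g$ by $z$ turns $a_{id}$ into $\chi_i/\sqrt\rho$. It therefore turns $\Omega^{(d)}$ into $\Omega^{(d-1)}+\lambda\chi\chi^T$. In other words, planting replaces one Gaussian column by $z$.

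*Proof of (a).* Let $m=\lfloor N^{\varepsilon/2}\rfloor$. We may assume that $\varphi$ is multilinear, with $\mathbb E_{\mathbb Q}\varphi=0$ and $\mathbb E_{\mathbb Q}\varphi^2=1$.

For some value of the background, the conditional second moment of $\varphi$ is at most one. Expanding $\varphi$ in the orthonormal basis of that product measure shows that $|\varphi(M)|\le N^{O(m)}(1+\max|M_{ij}|)^m$ for every real matrix $M$.

Put $\tilde\varphi(g)=\varphi(\Omega^{(d)})$, with no clipping. This is a polynomial of degree at most $2m$ in $g$, invariant under rotations of $\mathbb R^d$. Given the edge probabilities, the mean of $\varphi$ is its value at those probabilities. By Cauchy–Schwarz and Gaussian moment bounds, the clipping event contributes $N^{O(m)}\exp(-cN^\varepsilon/2)=o(1)$ to each of the following expectations:
$$\mathbb E\tilde\varphi=o(1),\qquad\mathbb E\tilde\varphi^2\le1+o(1),\qquad\mathbb E_{\mathbb P}\varphi=\mathbb E_z\,\mathbb E[\tilde\varphi\mid gu=z]+o(1).$$
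Here $u$ is any unit vector, by rotation invariance.

Let $\mathsf h_\alpha$ be the orthonormal Hermite polynomials. Then
$$\mathbb E[\tilde\varphi\mid gu=z]=\sum_{|\alpha|\le2m}\mathbb E[\tilde\varphi\,\mathsf h_\alpha(gu)]\,\mathsf h_\alpha(z),\qquad\mathbb E[\mathsf h_\alpha(gu)\mathsf h_{\alpha'}(gu')]=1_{\alpha=\alpha'}\langle u,u'\rangle^{|\alpha|}.$$
For independent uniform unit vectors $u,u'$ and $j\le2m$, we have $\mathbb E\langle u,u'\rangle^j\le t^j$, where $t=\sqrt{2m/d}$. Averaging over $u$ and applying Cauchy–Schwarz gives
$$\big(\mathbb E_z\mathbb E[\tilde\varphi\mid gu=z]-\mathbb E\tilde\varphi\big)^2\le\mathbb E\tilde\varphi^2\cdot\Big(\prod_{i=0}^N\sum_{j=0}^{2m}\big(\mathbb E\mathsf h_j(z_i)\big)^2t^j-1\Big).$$

We use the elementary bound $|\mathsf h_j(y)|\le(C(1+|y|))^j$. The factor with $i=0$ is $1+O(t)$. For $i\ge1$, the terms with $j=1,2$ vanish because $z_i$ has mean zero and variance one. For $j\ge3$, we have $(\mathbb E\mathsf h_j(z_i))^2\le C_1^j\rho^{2-j}$ for a constant $C_1$.

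The hypotheses give $t/\rho\le2N^{-\varepsilon/4}(N/k^2)^{1/3}=o(1)$. So the product is at most
$$\exp\Big(O\big(t+N\rho^2(t/\rho)^3\big)\Big)=1+o(1).$$
Hence $\mathbb E_{\mathbb P}\varphi=o(1)$. ∎

*Proof of (b).* Let $A$ be the adjacency matrix. For $1\le|S|\le2k$, let $u_S$ be the unit vector proportional to $\Pi1_S$.

The quantity $u_S^T\Omega^{(d')}u_S$ is $\lambda\rho(1-\rho)$ times a chi-squared variable with $d'$ degrees of freedom. W.h.p., every diagonal entry of $\Omega^{(d')}$ is $\lambda\rho(1-\rho)d'+O(p)$. Take a union bound over the $N^{O(k)}$ sets $S$. W.h.p., for all of them, the off-diagonal background contributes at most
$$\tilde O\big(\lambda\rho(\sqrt{dk}+k)+p\big)=\tilde O\big(p\sqrt k+\rho\lambda k\big)=o(\lambda k)$$
to $|u_S^TAu_S|$. The Bernoulli noise contributes $\tilde O(\sqrt{pN})=o(\lambda k)$.

So under $\mathbb Q$, w.h.p. no such set has $u_S^TAu_S\ge\lambda k/2$. Under $\mathbb P$, w.h.p. $u_K^TAu_K=(1+o(1))\lambda k$. The test runs the algorithm and checks whether a listed set of size at most $2k$ reaches $\lambda k/2$. ∎

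## 6 Conclusions

For $N^{-1/2}\le p\le1/2$ and $\sqrt N\le k\le N^{1-\varepsilon}$, Theorem 2.1 meets the low-degree lower bounds of Theorem 2.2 and [6] up to arbitrarily small powers of $N$. By this criterion, the threshold for list recovery in an arbitrary background is $\lambda_*$. It agrees with the threshold for a constant background in sparse noise, and follows a cube-root law in dense noise.

Several questions remain. We do not know whether the factor $N^\varepsilon$ can be made polylogarithmic in polynomial time. The relaxation (12) is far too large for practical use. We have not found the threshold for $p<N^{-1/2}$ or for very unbalanced submatrices. It would also be valuable to support the cube-root law by a reduction from a standard problem such as planted clique.

## Appendix A: Proof of Lemma 4.2

We work in $\mathbb R^{B_0}\oplus\mathbb R^C$, where $\Pi$ centers each block separately. Put $Y=\operatorname{dil}(\hat A)$. Since $f$ is even, $f(Y)$ is block diagonal, and its block on $C$ is $T$. Let $\tilde x$ be the analogue of $x$ on $B_0$.

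Write $A=H+J$, as in the proof of Lemma 4.4. Thus $H$ has Bernoulli$(p_{ij})$ entries and is independent of $U$ and $V$. Given only $U$ and $V$, the entries of $J$ on $U\times V$ are independent Bernoulli$(\lambda)$ variables.

Apply the map $M\mapsto\operatorname{dil}(\Pi M[B_0,C]\Pi)/\sigma$ to $P$, to $H-P$, to $\lambda1_U1_V^T$ and to $J-\lambda1_U1_V^T$. Calling the results $L,\Xi,X,Z$, we have
$$Y=L+\Xi+X+Z,\qquad X=x\tilde x^T+\tilde xx^T,\qquad\|\Xi\|\lesssim\delta,\qquad\|Z\|\lesssim\sigma^{-1/2}.$$
The rows of $L$ have norm $O(\theta)$. The matrices $L$, $\Xi$ and $Y_0=L+\Xi$ are independent of $\chi$.

The function $f$ is a finite linear combination of functions $(\zeta-t)^{-1}$ with fixed non-real $\zeta$. Write $R_M=(\zeta-M)^{-1}$ for symmetric $M$. Then $\|R_M\|=O(1)$, $\|MR_M\|=O(1)$ and $R_M-R_{M'}=R_M(M-M')R_{M'}$. In particular, $\|f(M)-f(M')\|=O(\|M-M'\|)$. The form of $X$ also gives
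$$R_{M+X}\,x=R_M(c_1x+c_2\tilde x),\qquad|c_1|,|c_2|=O(1).\tag{15}$$

*Part 1.* By (3), $\|Y_0x\|$ and $\|Y_0\tilde x\|$ are $\tilde O(\delta)$. So, up to $\tilde O(\delta)$, the matrix $Y$ is the direct sum of $X$ and the compression of $Y_0$ to $\{x,\tilde x\}^\perp$. Since $f(0)=0$ and $f(\pm1)=1$,
$$f(Y)=f(Y_0)+xx^T+\tilde x\tilde x^T+\tilde O(\delta).$$
Because $|f(t)|\le2|t|$, the columns of $f(Y_0)$ have norm $\tilde O(\delta)$. By (4), $\|f(Y_0)D_\chi\|\lesssim\delta$. Both claims follow, using $\|D_\chi x-x\|\lesssim\delta$.

*Part 2.* Let $f_1(t)=2t^{\ell/2}/(1+t^\ell)$. Then $f\le f_1^2$, and $f_1$ is also a combination of resolvents. It suffices to bound $\|f_1(Y)D\|_F^2$ for $D=I$ and $D=D_\chi$.

We have $\|f_1(\Xi+Z)\|_F\lesssim\sqrt N\,\delta^{\ell/2}\le1$. The difference $f_1(Y)-f_1(\Xi+Z)$ is a combination of terms $R_Y(L+X)R_{\Xi+Z}$, in which $X$ contributes $O(1)$ to the Frobenius norm. For $D=I$, the rest is $O(\|L\|_F)=O(\theta\sqrt N)$.

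For $D=D_\chi$, note that $Z=\Pi D_\chi Z_1$ with $\|Z_1\|\le1$. Using $R_{\Xi+Z}=R_\Xi+R_\Xi ZR_{\Xi+Z}$ and (3),
$$\|LR_{\Xi+Z}D_\chi\|_F\lesssim\|LR_\Xi D_\chi\|_F+\|LR_\Xi\Pi D_\chi\|_F\lesssim\theta\sqrt\kappa.$$

*Part 3.* Put $y=R_{\Xi+X}x$. By (15) and (3), $\|Ly\|\lesssim\theta$. Hence
$$R_Yx=y+R_Y(L+Z)y,\qquad\|(L+Z)y\|\lesssim\omega.\tag{16}$$
So $r_2=f(Y)x-f(\Xi+X)x$ has norm $\tilde O(\omega)$.

Next, $R_\Xi=\zeta^{-1}(I+\Xi R_\Xi)$ and $\|\Xi R_\Xi\|\lesssim\delta$. By (15) and (4), on $C$ the vector $f(\Xi+X)x$ equals $cx$, for a scalar $c$, plus a remainder. The remainder has norm $\tilde O(\delta)$ and entries $\tilde O(\delta/\sqrt\kappa)$. Part 1 forces $c=1+\tilde O(\delta)$, which proves the claim.

*Part 4.* Apply the second part of Lemma 4.1 to the matrices $1_{i\in B_0}P_i'P_i'^T$. This gives $\|P'z\|\lesssim\|P'[B_0]z\|+\theta\|z\|$ for all $z$. The rows of $P'$ sum to zero, so centering the rows of $P'[B_0]$ changes it by $\tilde O(\theta)$ in norm. Therefore
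$$\|P'z\|\lesssim\|Lz\|+\theta\|z\|\qquad\text{for all }z\in\mathbb R^C\text{ with }z\perp\mathbf e.$$
Since $\|Y-L\|=O(1)$ and $|t|\sqrt{f(t)}$ is bounded, both $\|Lf(Y)^{1/2}\|$ and $\|LR_Y\|$ are $O(1)$. The first bound gives $\|P'T^{1/2}\|\lesssim1$. The second, together with (16), gives $\|LTx\|\lesssim\omega$ and hence $\|P'Tx\|\lesssim\omega$.

*Part 5.* Let $q$ be a fixed unit vector and put $R=R_{Y_0+X}$. Then
$$q^TR_Yx=q^TRx+q^TRZRx+q^TRZR_YZRx.$$
The first term is $\tilde O(\kappa^{-1/2})$ by (15) and (4). The last is $O(\|Z\|^2)=\tilde O(1/\sigma)$.

Given $H$, $U$ and $V$, the middle term is affine in the independent entries of $J$. By Hoeffding's inequality, it is within $\tilde O(1/\sigma)$ of its conditional mean. On $U\times V$,
$$\mathbb E[J_{ij}\mid H,U,V]-\lambda=\lambda\,\frac{p_{ij}-H_{ij}}{1-p_{ij}}.$$
By Lemma 4.1 this matrix has norm $\tilde O(\lambda\sqrt\kappa)$, so the conditional mean is $\tilde O(\kappa^{-1/2})$. All these bounds hold with overwhelming probability, and a union bound over the vectors $q$ finishes the proof. ∎
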